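# Transferring Regression Procedures between Error Distributions by Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression procedure is usually studied under one error distribution and then used under another. We show that its squared $L_2$ risk can be reproduced under any error distribution with larger Fisher information, up to an explicit remainder.

Take an arbitrary procedure and a regular error distribution $G$, and let $H$ have larger Fisher information. With a small fraction of additional observations, a mixing estimator has risk under $H$ at most $1+\gamma$ times that of the procedure under $G$, plus a remainder. The remainder is essentially a multiple of the probability that a preliminary estimator errs by more than a *fixed* amount. The bound holds simultaneously for all regression functions bounded by a given constant and all design distributions.

The distribution $H$ need not be known, and it may vary continuously with the explanatory variable. Suppose it has mean zero and bounded variance. Up to an arbitrarily slowly growing factor, not knowing it costs order $1/n$ if it is symmetric, and order $(\log n/n)^{2\alpha/(2\alpha+d)}$ if it varies with smoothness $\alpha$ in $d$ variables.

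Consequently, for a given design and star-shaped classes satisfying an entropy condition, one procedure attains the known-$H$ minimax risk with asymptotic constant one, whenever $H$ is regular and this cost is negligible. For a Hölder ball of non-integer order $\beta$ and the uniform design, this is possible for all regular, centered, $\alpha$-smooth errors if and only if $\alpha>\beta$. The constructions are theoretical and are not computationally feasible.

**Keywords:** Adaptive estimation, combining procedures, Fisher information, nonparametric regression, unknown error distribution.

## 1 Introduction

In this work, we ask how much of the performance of a regression procedure is tied to the error distribution for which it was built.

The question comes from Yang (2001), whose algorithm ARM combines procedures that assume different error distributions. In his simulation with double-exponential errors, mixing over two error distributions did about as well as using the correct one, and clearly better than assuming normality. For regular errors, such gains concern constants rather than rates (see Yang and Barron (1999) and Zhao and Yang (2023) on rates). The theory of ARM cannot register them. Its risk bound has unspecified leading constants, contains the error of estimating the variance function, and requires the true error density to be on the list.

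For parametric problems the answer is classical. The attainable accuracy is governed by the Fisher information, and under suitable identifying conditions it is attainable without knowing the error density (Stein (1956), Stone (1975), Bickel (1982)). For nonparametric regression, the available results are of two kinds.

The first kind concerns particular estimators or function classes. Efromovich (1996) obtained sharp constants involving the Fisher information for Sobolev classes. Linton and Xiao (2007) constructed a local polynomial estimator that adapts to an unknown error density. The closest recent work is Young, Shah and Samworth (2026). Under smoothness conditions, their local polynomial estimator adapts to errors that are neither symmetric nor independent of the explanatory variable. It is minimax for pointwise estimation over Hölder classes up to a factor that is at most 1.69 for smoothness at most one.

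The second kind is asymptotic equivalence of experiments (Brown and Low (1996)), which transfers all procedures at once. Grama and Nussbaum (2002) proved it for a known smooth error density, an equispaced design and Hölder exponent above $1/2$. Equivalence of this kind fails in general at lower smoothness (Brown and Zhang (1998)). Cai and Zhou (2009) treat unknown errors through local medians, which are generally not efficient. Donoho and Johnstone (1999) compare exact minimax risks directly, for Besov classes and normal errors.

We obtain a transfer of all procedures under squared $L_2$ loss. It places no condition on the design, and none on the regression function beyond boundedness. In place of smoothness, it has a remainder resembling Lindeberg's condition. The true error distribution may be unknown and absent from the list of candidates. To our knowledge, no such comparison has been given for arbitrary procedures, nor has exact minimax adaptation to the error distribution been shown for general function classes.

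Several ingredients are borrowed. The averaging of successive mixture weights goes back to Barron (1987), Catoni (1997) and Yang (2001). Placing the new design point among the old ones follows Haussler, Littlestone and Warmuth (1994). Replacing observations one at a time inside a logarithmic partition function is Lindeberg's method, as in Chatterjee (2006) and Korada and Montanari (2011). Krzakala, Xu and Zdeborová (2016) used it to prove a conjecture of Lesieur, Krzakala and Zdeborová (2015): in rank-one matrix estimation, the mutual information depends asymptotically on the noise only through its Fisher information. We also use the identity of Guo, Shamai and Verdú (2005).

The main new step is to flatten the working likelihood slightly. This gives the replacement errors a definite sign, and leads to a multiplicative risk bound for arbitrary initial weights. A fixed point argument then supplies initial weights that work at every regression function.

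Section 2 describes the algorithm, and Section 3 gives its risk bound. Unknown error distributions are treated in Section 4, and minimax adaptation in Section 5. Section 6 concludes, and Section 7 contains the proofs.

## 2 The algorithm

We observe i.i.d. copies of $(X,Y)$, where
$$Y=f(X)+\varepsilon .$$
The variable $X$ has distribution $P$ on an arbitrary measurable space $\mathcal X$. The function $f$ belongs to the set $\mathcal B$ of measurable functions bounded in absolute value by a given constant $A$. We write $\|\cdot\|$ for the norm of $L_2(P)$.

Given $X=x$, the error has distribution $H_{z(x)}$, where $z:\mathcal X\to[0,1]^d$ is a known measurable map. The case $d=0$ means that $\varepsilon$ is independent of $X$. If $\mathcal X=[0,1]^d$, one may take $z(x)=x$.

An *error family* $H=(H_z)$ is a collection of distributions with Lebesgue densities that is weakly continuous in $z$. We write $E_z$ and $\operatorname{Var}_z$ for moments under $\varepsilon\sim H_z$, and $N_\tau$ for the family $N(0,\tau^2(z))$. The Fisher information is
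$$I(H_z)=\sup_{\varphi\in C_c^\infty(\mathbb R)}\{2E_z\varphi'(\varepsilon)-E_z\varphi^2(\varepsilon)\}\in(0,\infty]. \tag{1}$$
It equals $\int h'^2/h$ if the density $h$ is absolutely continuous, and is infinite otherwise (Huber and Ronchetti (2009, Theorem 4.2)).

A procedure $\delta$ gives a jointly measurable, possibly randomized estimator $\hat f_n$ at each sample size. Under the family $H$, let
$$R_H(f,P;n;\delta)=E\|\hat f_n-f\|^2,\qquad Q_H^\eta(f,P;n;\delta)=\Pr\{|\hat f_n(X)-f(X)|>\eta\},$$
where $X$ is a new design point. Truncating $\hat f_n$ to $[-A,A]$ increases neither quantity.

The algorithm uses the following inputs:

- a center $f_0\in\mathcal B$, which will be a preliminary estimate from separate data;
- a measurable working score $\psi(z,y)$ with $|\psi|,|\psi'|,|\psi''|\le B$, where primes denote continuous derivatives in $y$;
- a measurable working information $J(z)$ with values in $[\underline J,\overline J]\subset(0,\infty)$;
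- positive numbers $\gamma$, $\eta$ and $\zeta$.

Put $\rho(z,y)=\int_0^y\psi(z,u)\,du$, $m=\lceil\gamma n\rceil$ and $N=n+m+1$. The candidates are the vectors in
$$\mathcal T=(\zeta\mathbb Z\cap[-2A,2A])^N,$$
regarded as possible values of $f-f_0$ at $N$ points. For $t\in\mathcal T$, let $\bar t_i$ be $t_i$ truncated to $[-\eta,\eta]$.

**Algorithm** (for estimating $f(x)$ from $n+m$ observations)

*Step 1.* Set $T_i=1$ for $i\le n+1$. For larger $i$, draw independent Bernoulli variables $T_i$ with means $\underline J/J(z(X_i))$.

*Step 2.* For each $k=n+2,\ldots,N$, form
$$\mathbf x=(X_1,\ldots,X_{k-1},x,X_k,\ldots,X_{N-1}).$$
Take initial weights $\pi_{\mathbf x}$ on $\mathcal T$ that depend only on these points and the values of $f_0$ there.

*Step 3.* Compute the normalized weights
$$W_k(t)\propto\pi_{\mathbf x}(t)\exp\Big\{-\sum_{i<k}T_i\,\rho\big(z(X_i),Y_i-f_0(X_i)-\bar t_i\big)\Big\}.$$

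*Step 4.* Report
$$\hat f(x)=f_0(x)+\frac1m\sum_{k=n+2}^N\sum_{t\in\mathcal T}W_k(t)\bar t_k .$$

The thinning in Step 1 makes the later observations equally informative. This is what produces a bound for the unweighted $L_2(P)$ loss.

## 3 A risk bound for arbitrary procedures

We use two conditions on error families.

**A1** (centered). Each $H_z$ has mean zero, and the variances are bounded.

**A2** (regular). The information $I(G_z)$ is finite and continuous in $z$. The Kullback-Leibler divergence $K_z(s)=D(G_z(\cdot-s)\,\|\,G_z)$ is bounded on bounded sets of $(z,s)$, and
$$\limsup_{s\to0}\ \sup_z\frac{2K_z(s)}{s^2I(G_z)}\le1 .$$

Condition A2 is a sharp form of the location part of the divergence condition in Yang (2001). It holds for normal, logistic, $t$ and double-exponential errors multiplied by any positive continuous scale function.

Given a regular family $G$, choose the constants and a tolerance $\theta$ so that
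$$0<\gamma\le\tfrac12,\qquad (1-\gamma)^2J(z)\ge I(G_z)\ \text{ for all }z,\qquad 0<\theta\le\frac{\gamma^2\underline J}{100\overline J}. \tag{2}$$
Call $\psi$ *calibrated* for $H$ if, for all $z$,
$$|\operatorname{Var}_z\psi(z,\varepsilon)-J(z)|\le\theta J(z),\qquad |E_z\psi'(z,\varepsilon)-(1+5\theta)J(z)|\le\theta J(z). \tag{3}$$
For a true score these two moments are equal. The factor $1+5\theta$ is the flattening mentioned in the introduction. Let $\mu(x)=E_{z(x)}\psi(z(x),\varepsilon)$.

**Theorem 1:** *Let $G$ satisfy A2, and let (2) hold. There are $\eta>0$ and $C<\infty$, depending only on $G,A,B,\gamma,\theta,\underline J$ and $\overline J$, with the following property. For every procedure $\delta$, every $n\ge1$ and every $\zeta\in(0,1]$, the initial weights can be chosen measurably so that, under errors from $H$,*
$$E\|\hat f-f\|^2\le(1+\gamma)R_G(f,P;n;\delta)+C\big\{P(|f-f_0|>\eta)+\|\mu\|^2+n\zeta\big\}. \tag{4}$$
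*The same choice works for all $f,f_0\in\mathcal B$, all designs $P$, and all pairs $(\psi,H)$ satisfying (3).*

A calibrated score with $\mu=0$ exists whenever $H$ has larger information than $G$. This gives the following result.

**Corollary 1:** *Let $G$ satisfy A2, and let $H$ be any error family with $I(H_z)>I(G_z)$ for all $z$. For each $\gamma\in(0,1)$ there are $\eta,C,n_0$ with the following property. For any procedures $\delta$ and $\delta_0$, there is a procedure $\delta^*$, depending on $H$, such that*
$$R_H(f,P;n;\delta^*)\le(1+\gamma)R_G(f,P;\lfloor(1-\gamma)n\rfloor;\delta)+C\big\{Q_H^\eta(f,P;\lfloor\gamma n/3\rfloor;\delta_0)+e^{-n}\big\}$$
*for all $n\ge n_0$, all $f\in\mathcal B$ and all $P$.*

**Remarks:**

1. Nothing is assumed about $\delta$. If it adapts to smoothness, sparsity or the geometry of the design, then so does $\delta^*$, up to the remainder.

2. The number $\eta$ does not shrink with $n$, so only a crude preliminary procedure is needed. By Lemma 4 below, $Q_H^\eta$ can be made $O(1/n)$ under A1, uniformly in $P$, on every class that is totally bounded in the supremum norm.

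3. For regular families the comparison goes both ways. For example, double-exponential errors of variance 1 have information 2. In the sense of Corollary 1, they are at least as favorable as normal errors of any variance above $1/2$, and at most as favorable as normal errors of any variance below $1/2$.

4. The first remainder in (4) cannot be dropped. Let $P$ be uniform on $n$ points, and let $f$ take values $\pm1$. Under normal errors of small variance, a risk near $e^{-1}$ is attainable. Now let $\varepsilon=S+\sigma Z$, with $S$ a random sign and $Z$ standard normal. The information tends to infinity as $\sigma\to0$. But observations with $S=-f(X)$ are pure noise. Hence the risk averaged over $f$ is at least $(1-1/(2n))^{n+m}$, which tends to $e^{-(1+\gamma)/2}$.

## 4 Unknown error distributions

Let $\delta_1,\delta_2,\ldots$ be procedures, and attach to each $\delta_j$ a regular family $G_j$. For a true family $H$, we consider two cases.

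- If every $H_z$ is symmetric about zero, put $\kappa_n=1/n$.
- Call $H$ *$\alpha$-smooth* if $z\mapsto E_z\varphi(\varepsilon)$ lies in the Hölder space $C^\alpha([0,1]^d)$ for every $\varphi\in C_c^\infty$. In this case put $\kappa_n=(\log n/n)^{2\alpha/(2\alpha+d)}$.

Errors independent of $X$ fall under the second case with $d=0$, so that $\kappa_n=\log n/n$. The location-scale errors $\sigma(z)\varepsilon_0$ of Yang (2001), with $\sigma$ positive and continuous, fall under the first case if $\varepsilon_0$ is symmetric. They fall under the second if $\sigma\in C^\alpha$.

**Theorem 2:** *Given the list $(\delta_j,G_j)$ and any sequence $1\le L_n\to\infty$, there is a single procedure $\delta^*$ with the following property. Let $H$ satisfy A1 and be symmetric or $\alpha$-smooth. Let $j$ be such that $I(G_{j,z})<I(H_z)$ for all $z$. Let $l\ge1$, and let $\gamma\in(0,1)$ be rational. Then there are $\eta,C,n_0$ such that*
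$$R_H(f,P;n;\delta^*)\le(1+\gamma)R_{G_j}(f,P;\lfloor(1-\gamma)n\rfloor;\delta_j)+C\big\{Q_H^\eta(f,P;\lfloor\gamma n/3\rfloor;\delta_l)+L_n\kappa_n\big\}$$
*for all $n\ge n_0$, all $f\in\mathcal B$ and all $P$.*

The constants may depend on $H$, but the procedure does not. The true family need not be close to any $G_j$, and its densities need not be smooth. For symmetric errors, the order of the remainder does not depend on how hard the variance function is to estimate.

The benchmark is the risk of $\delta_j$ under $G_j$, which can be much smaller than its risk under the true errors. For instance, a least squares method may be paired with normal errors of variance just above $1/I(H_z)$, however large the true variance is.

## 5 Exact minimax adaptation

In this section the design $P$ is fixed and known. For $\mathcal F\subset\mathcal B$, let
$$r_n(H)=\inf_\delta\sup_{f\in\mathcal F}R_H(f,P;n;\delta)$$
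be the minimax risk when $H$ is known.

The class is *star-shaped* if, for some $f_*$, it contains the segment from $f_*$ to each of its members. Convex classes are star-shaped. Define
$$u_n(\eta)=\inf_{\mathcal N}\Big\{\sup_{f\in\mathcal F}\min_{g\in\mathcal N}P(|f-g|>\eta)+\frac{\log(2|\mathcal N|)}n\Big\},$$
where the infimum is over finite sets $\mathcal N\subset\mathcal B$. This measures the complexity of $\mathcal F$ at the fixed resolution $\eta$.

**Theorem 3:** *Let countably many star-shaped subsets of $\mathcal B$ and a sequence $1\le L_n\to\infty$ be given. There is a single procedure $\delta^*$ for which the following holds. Let $\mathcal F$ be one of the classes, let $H$ satisfy A1 and A2, and put $\tau^2(z)=1/I(H_z)$. Assume that*
$$u_n(\eta)=o(r_n(N_\tau))\quad\text{for every }\eta>0. \tag{5}$$

*(i) Then $r_n(H)/r_n(N_\tau)\to1$.*

*(ii) If also $H$ is symmetric or $\alpha$-smooth, with $L_n\kappa_n=o(r_n(N_\tau))$, then*
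$$\frac{\sup_{f\in\mathcal F}R_H(f,P;n;\delta^*)}{r_n(H)}\to1 .$$

One does not need to know the minimax constant, or even that it exists.

If $\mathcal F$ is totally bounded in the supremum norm, then $u_n(\eta)=O(1/n)$. So (5) holds whenever $nr_n(N_\tau)\to\infty$.

Discontinuous functions are also allowed. Consider bounded monotone functions, or a bounded ball in total variation, with the uniform design on $[0,1]$. Step functions with $O(1/\eta)$ jumps on a grid of mesh $1/n$ give $u_n(\eta)=O(\log n/n)$, while the minimax rate is $n^{-2/3}$.

Now let $P$ be uniform on $[0,1]^d$ and $z(x)=x$. Let $\mathcal F$ be a ball about zero in $C^\beta$. Its minimax rate under normal errors is $n^{-2\beta/(2\beta+d)}$ (Stone (1982)). With $L_n$ of order $\log n$, part (ii) applies for every $\beta>0$ to symmetric errors, and to $\alpha$-smooth errors with $\alpha>\beta$. The last restriction is necessary.

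**Theorem 4:** *In this Hölder setting, suppose $\beta$ is not an integer. For every procedure $\delta$ and every $K<\infty$, there is a $\beta$-smooth family $H$ satisfying A1 and A2 such that*
$$\limsup_{n\to\infty}\frac{\sup_{f\in\mathcal F}R_H(f,P;n;\delta)}{r_n(H)}\ge K .$$

## 6 Conclusion

With suitable initial weights, mixing reproduces the risk function of an arbitrary procedure under any errors with larger Fisher information. The result needs a regular reference distribution, a small fraction of extra data and a crude preliminary estimator. Under the conditions of Theorem 3, the error distribution and variance function can be unknown at no first-order cost.

The initial weights come from a fixed point theorem on a very large grid. Whether similar guarantees can be obtained by a feasible algorithm remains open. We also make no claim for losses other than squared $L_2$ loss.

## 7 Proofs of the results

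The constant $C$ may change from line to line. For a probability $\nu$ on a countable set, $\langle\cdot\rangle$ denotes the average under $\nu$. For a random function $\xi$ on that set, put
$$\Gamma(\nu;\xi)=-E\log\langle e^\xi\rangle .$$

**Lemma 1:** *Let $\nu$ have finite support, and let $\Delta$ be a function on it with $|\Delta|\le2\eta\le1$. Let $\varphi$ be a random $C^3$ function on $[-1,1]$ with $\varphi(0)=0$, whose first three derivatives are bounded by a random $\Lambda\ge1$. Then*
$$2\Gamma(\nu;\varphi(\Delta))=-2E[\varphi'(0)]\langle\Delta\rangle-E[\varphi''(0)]\langle\Delta^2\rangle-E[\varphi'(0)^2]\big(\langle\Delta^2\rangle-\langle\Delta\rangle^2\big)+R,$$
*where $|R|\le10\,\eta\,\langle\Delta^2\rangle E(\Lambda^3e^{2\Lambda})$.*

**Proof:** Let $\xi_u=\varphi(u\Delta)$ and $F(u)=\log\langle e^{\xi_u}\rangle$ for $0\le u\le1$. The displayed terms equal $-E\{2F'(0)+F''(0)\}$.

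Let $\langle\cdot\rangle_u$ be the average under $\nu$ tilted by $e^{\xi_u}$, and let dots denote derivatives in $u$. Then
$$F'''(u)=\langle\dddot\xi_u\rangle_u+3\operatorname{Cov}_u(\dot\xi_u,\ddot\xi_u)+\big\langle(\dot\xi_u-\langle\dot\xi_u\rangle_u)^3\big\rangle_u .$$
Hölder's inequality gives $|F'''(u)|\le15\Lambda^3\langle|\Delta|^3\rangle_u$. The tilted density is at most $e^{2\Lambda}$, and $|\Delta|^3\le2\eta\Delta^2$. Taylor's formula gives the result. ∎

**Lemma 2:** *Let $H$ be an error family, and let $b$ be continuous with $0<b(z)<I(H_z)$ for all $z$.*

*(i) There is a finite sum $\phi(z,y)=\sum_r\chi_r(z)\varphi_r(y)$, with $\chi_r$ continuous and $\varphi_r\in C_c^\infty$, such that $2E_z\phi'-E_z\phi^2>b(z)$ for all $z$. If $H$ is symmetric, the $\varphi_r$ can be taken odd.*

*(ii) For any such $\phi$ and all small $\gamma$, there are rational $\underline J,\overline J,\theta$ and continuous functions $J,\ell$ with the following properties. We have $\underline J<J<\overline J$, and (2) holds strictly with $b(z)$ in place of $I(G_z)$. For $\psi=\ell(z)(\phi-E_z\phi)$, the left sides in (3) vanish.*

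**Proof:** By (1), each $z$ has a function $\varphi$ satisfying the inequality in (i). Under symmetry its odd part also does. By weak continuity, the inequality persists in a neighborhood of $z$. Take a finite subcover and a continuous partition of unity. Since $\varphi\mapsto2E_z\varphi'-E_z\varphi^2$ is concave, (i) follows.

For (ii), put $a(z)=E_z\phi'>0$ and $v(z)=\operatorname{Var}_z\phi$. Both are continuous. Also $v>0$, because the derivative of a smooth function vanishes almost everywhere on each level set, so that $v=0$ would force $a=0$. Thus $J_0=a^2/v$ is continuous and $J_0\ge2a-v>b$.

Take $\gamma$ so small that $(1-\gamma)^2J_0>b$, and rationals $0<\underline J<\min J_0$ and $\overline J>\max J_0$. For a sufficiently small rational $\theta$, use $J=J_0/(1+5\theta)^2$ and $\ell=a/\{(1+5\theta)v\}$. ∎

**Proof of Theorem 1:** We may assume that $\delta$ takes values in $[-A,A]$. The number $\eta\le1/2$ will be decreased finitely many times, in a way that depends only on the listed constants.

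For the first three parts, fix points $x_1,\ldots,x_N$ and put $z_i=z(x_i)$. Define vectors $a$ and $b$ by
$$(a_i,b_i)=\big(J(z_i),I(G_{z_i})\big)\ \text{ for } i\le n+1,\qquad (a_i,b_i)=(\underline J,0)\ \text{ for } i>n+1 .$$

*Part 1. A bound that does not involve $H$.*

Let $\pi$ be any probability on $\mathcal T$, and let $t^\circ\in\mathcal T$. Put $\Delta_i(t)=\bar t_i-\bar t_i^\circ$. With independent standard normal $Z_i$ and $0\le\lambda\le1$, define
$$\xi_i^\lambda=\sqrt{a_i}\,Z_i\Delta_i-\tfrac12(1+\lambda)a_i\Delta_i^2,\qquad D_k^\lambda=-E\log\sum_t\pi(t)\exp\sum_{i\le k}\xi_i^\lambda(t),$$
and
$$U(t^\circ,\pi)=2\big(D_N^{10\theta}-D_{n+1}^0\big).$$
By Lemma 1, for small $\eta$ and every $\nu$,
$$\big|2\Gamma(\nu;\xi_i^\lambda)-a_i\big(\langle\Delta_i\rangle^2+\lambda\langle\Delta_i^2\rangle\big)\big|\le\theta a_i\langle\Delta_i^2\rangle. \tag{6}$$

Now let $Y_i=f(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim H_{z_i}$. Let $T_i$ be independent Bernoulli variables with means $a_i/J(z_i)$. Put
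$$d_i=f(x_i)-f_0(x_i)-\bar t_i^\circ,\qquad e_i=\varepsilon_i+d_i,\qquad \xi_i=T_i\{\rho(z_i,e_i)-\rho(z_i,e_i-\Delta_i)\}.$$

The means of $\psi$, $\psi'$ and $\psi^2$ at $e_i$ differ from their means at $\varepsilon_i$ by at most $C|d_i|$. Hence Lemma 1 and (3) give
$$\big|2\Gamma(\nu;\xi_i)-a_i\big(\langle\Delta_i\rangle^2+5\theta\langle\Delta_i^2\rangle\big)\big|\le(2\theta a_i+C\eta)\langle\Delta_i^2\rangle+C\big(|\mu(x_i)|+|d_i|\big)\langle\Delta_i^2\rangle^{1/2}.$$
For small $\eta$, the right side is at most $4\theta a_i\langle\Delta_i^2\rangle+\omega_i$, where $\omega_i=C\{\mu^2(x_i)+d_i^2\}$. Together with (6), this shows that for every $\nu$,
$$2\Gamma(\nu;\xi_i^0)-\omega_i\le2\Gamma(\nu;\xi_i)\le2\Gamma(\nu;\xi_i^{10\theta})+\omega_i, \tag{7}$$
$$2\Gamma(\nu;\xi_i)\ge a_i\langle\Delta_i\rangle^2-\omega_i. \tag{8}$$

Define $D_k$ like $D_k^\lambda$, using the $\xi_i$. Replace the $\xi_i$ by their normal counterparts one at a time. At each replacement, condition on all other terms and apply (7), with $\nu$ equal to $\pi$ tilted by those terms. This gives
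$$2D_N\le2D_N^{10\theta}+\sum_{i\le N}\omega_i,\qquad 2D_{n+1}\ge2D_{n+1}^0-\sum_{i\le n+1}\omega_i .$$

The weights $W_k$ are $\pi$ tilted by $\sum_{i<k}\xi_i$. Thus $D_k-D_{k-1}$ is the mean of $\Gamma(\nu;\xi_k)$ evaluated at $\nu=W_k$. Write $\hat t_k=\sum_tW_k(t)\bar t_k$. Summing (8) over $k>n+1$, we obtain
$$\underline J\sum_{k=n+2}^NE(\hat t_k-\bar t_k^\circ)^2\le U(t^\circ,\pi)+2\sum_{i\le N}\omega_i. \tag{9}$$

*Part 2. The average of $U$ under $\pi$.*

Now draw $t^\circ$ from $\pi$. For a vector $v\ge0$, let $O(v)$ consist of independent normal observations of the $\bar t_i^\circ$ with variances $1/v_i$. There is no observation where $v_i=0$. Write MI for mutual information, and put $M(v)=\operatorname{MI}(t^\circ;O(v))$. By sufficiency, conditionally independent $O(v)$ and $O(w)$ are together equivalent to $O(v+w)$.

Let $V=(V_i)_{i\le n+1}$, where $V_i$ is $f_0(x_i)+t_i^\circ$ plus an independent error from $G_{z_i}$. Put $p(t)=\#\{i:|t_i|>\eta\}$ and $\bar p=Ep(t^\circ)$. We claim that for every $v\ge0$,
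$$M(v+(1-\theta)b)-C\bar p\le\operatorname{MI}(t^\circ;V,O(v))\le M(v+(1+\theta)b)+C\bar p. \tag{10}$$

First consider one site $i\le n+1$ and an arbitrary distribution $\nu$ for $t^\circ$. Put $s^2=\operatorname{Var}_\nu(\bar t_i)$ and $p_i=\nu(|t_i|>\eta)$. When $t^\circ\sim\nu$, the means of $\langle\Delta_i\rangle$, $\langle\Delta_i\rangle^2$ and $\langle\Delta_i^2\rangle$ are $0$, $s^2$ and $2s^2$. By Lemma 1, twice the information in a normal observation of $\bar t_i^\circ$ with variance $1/c$ is therefore
$$cs^2+O(\eta s^2),\qquad\text{uniformly for }c\le\overline J. \tag{11}$$

Mutual information is at most the average divergence to any fixed distribution. Hence A2 gives, for small $\eta$,
$$2\operatorname{MI}(t^\circ;V_i)\le2\big\langle K_{z_i}(t_i-\langle\bar t_i\rangle)\big\rangle\le(1+\theta/2)b_is^2+Cp_i. \tag{12}$$

For a lower bound, apply Lemma 2(i) to $G$ and the function $(1-\theta/2)I(G_z)$. Let $\rho_0$ be a primitive of the resulting $\phi(z_i,\cdot)$, and let
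$$\hat\nu(t\mid V_i)\propto\nu(t)\exp\{-\rho_0(V_i-f_0(x_i)-\bar t_i)\}.$$
Since divergence is nonnegative,
$$\operatorname{MI}(t^\circ;V_i)\ge E\log\{\hat\nu(t^\circ\mid V_i)/\nu(t^\circ)\}.$$
This logarithm is uniformly bounded. Replacing $t_i^\circ$ by $\bar t_i^\circ$ in $V_i$ therefore changes its mean by at most $Cp_i$. Lemma 1 then yields
$$2\operatorname{MI}(t^\circ;V_i)\ge(1-\theta/2)b_is^2-C\eta s^2-Cp_i. \tag{13}$$

We have $b_i\ge\min_zI(G_z)>0$. So for small $\eta$, (11)–(13) place the information in $V_i$ between those of normal observations with $c=(1-\theta)b_i$ and $c=(1+\theta)b_i$, up to $Cp_i$.

Replace the $V_i$ one at a time, and use the chain rule with $\nu$ the posterior given all other observations. The mean of $p_i$ is then $\pi(|t_i|>\eta)$. This proves (10).

Let $m_i=E\operatorname{Var}(\bar t_i^\circ\mid V)$. Suppose $v\ge(1+\theta)b$ and $w\ge0$, and put $v'=v-(1+\theta)b$. By (10),
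$$M(v+w)-M(v)\le\operatorname{MI}\big(t^\circ;O(w+2\theta b)\mid V,O(v')\big)+C\bar p .$$
Bound this conditional information by the average divergence to the normal distribution centered at $E(\bar t^\circ\mid V)$. We get
$$2\{M(v+w)-M(v)\}\le\sum_i(w_i+2\theta b_i)m_i+C\bar p. \tag{14}$$

Let $a^-$ agree with $a$ on the first $n+1$ coordinates and vanish elsewhere. The means of $D_N^0$ and $D_{n+1}^0$ over $t^\circ$ are $M(a)$ and $M(a^-)$. Jensen's inequality gives
$$2(D_N^{10\theta}-D_N^0)\le10\theta\sum_ia_iE\langle\Delta_i^2\rangle,$$
where the bracket is the posterior given $O(a)$. Given $O(a)$, the vector $t^\circ$ and a posterior draw are i.i.d. Hence
$$EU(t^\circ,\pi)\le2\{M(a)-M(a^-)\}+20\theta S(1),\qquad S(u)=\sum_ia_iE\operatorname{Var}(\bar t_i^\circ\mid O(ua)).$$

The identity of Guo, Shamai and Verdú (2005), applied to the bounded vector $(\sqrt{a_i}\,\bar t_i^\circ)_i$, states that $\frac d{du}M(ua)=S(u)/2$. Since $S$ is nonincreasing,
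$$\gamma S(1)\le2\{M(a)-M((1-\gamma)a)\}.$$
By (2), both $a^-$ and $(1-\gamma)a$ dominate $(1+\theta)b$. Applying (14) twice, and using $2\theta/\gamma\le1/20$, we find
$$EU(t^\circ,\pi)\le\underline J\sum_{i>n+1}m_i+23\theta\overline J\sum_{i\le N}m_i+C_0\bar p \tag{15}$$
for a constant $C_0$.

*Part 3. The choice of initial weights.*

For each $i\le N$, apply $\delta$ to the pairs $(x_l,V_l)$, where $l$ runs over the first $n$ elements of $\{1,\ldots,n+1\}\setminus\{i\}$. Let $c_i(t)$ be its mean squared error at $x_i$ when the regression values are $f_0(x_l)+t_l$. This is defined for all $t\in[-2A,2A]^N$. Truncation is a contraction, so $m_i\le Ec_i(t^\circ)$. Put
$$\Psi(t)=\underline J\sum_{i>n+1}c_i(t)+23\theta\overline J\sum_{i\le N}c_i(t)+C_0p(t),\qquad g_t(\pi)=U(t,\pi)-\Psi(t).$$

Each $g_t$ is continuous on the simplex, by dominated convergence. By (15), $\sum_t\pi(t)g_t(\pi)\le0$ for every $\pi$. As in Nash (1951), take a Brouwer fixed point of the map
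$$\pi(t)\longmapsto\frac{\pi(t)+g_t(\pi)_+}{1+\sum_{t'}g_{t'}(\pi)_+}.$$
At the fixed point, $g_t(\pi)_+=\pi(t)\sum_{t'}g_{t'}(\pi)_+$. If the sum were positive, $g_t(\pi)$ would be positive throughout the support of $\pi$, a contradiction. Thus $U(t,\pi)\le\Psi(t)$ for all $t\in\mathcal T$.

Let $\pi_{\mathbf x}$ be the first rational probability vector, in a fixed enumeration, with $U(t,\pi)<\Psi(t)+\zeta$ for all $t$. It exists by continuity. It is a measurable function of $(x_i,f_0(x_i))_{i\le N}$, and it does not depend on $f$, $P$, $\psi$ or $H$.

*Part 4. Averaging over the design.*

Let $t_i^*=f(x_i)-f_0(x_i)$, and obtain $t^\circ\in\mathcal T$ by rounding $t^*$ toward zero. Then
$$p(t^\circ)\le p(t^*),\qquad |d_i|\le\zeta+2A\,1\{|t_i^*|>\eta\},\qquad (\hat t_k-t_k^*)^2\le(\hat t_k-\bar t_k^\circ)^2+C|d_k| .$$
Condition A2 gives $K_z(s)\le Cs^2$ for $|s|\le1$. By Pinsker's inequality, $c_i(t^\circ)\le c_i(t^*)+Cn\zeta$.

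When $x$ is a new draw from $P$, the vector $\mathbf x$ in Step 2 has distribution $P^N$ for each $k$. By convexity,
$$E\|\hat f-f\|^2\le\frac1m\sum_{k=n+2}^NE(\hat t_k-t_k^*)^2,$$
with $\mathbf x\sim P^N$ on the right. Under this distribution, $Ec_i(t^*)=R_G(f,P;n;\delta)$ for every $i$.

Insert these facts into (9), and use $N/m\le3/\gamma$. The coefficient of $R_G$ is at most $1+69\theta\overline J/(\gamma\underline J)\le1+\gamma$. The other terms give the remainder in (4). ∎

**Proof of Corollary 1:** Apply Lemma 2 with $b=I(G_z)$ and some $\gamma'\le\gamma/3$. The resulting score has $\mu=0$. Obtain $f_0$ from $\delta_0$, using $\lfloor\gamma n/3\rfloor$ observations. Conditionally on $f_0$, apply Theorem 1 with $\gamma'$, sample size $n'=\lfloor(1-\gamma)n\rfloor$ and $\zeta=e^{-n}/n$. For large $n$, at most $n$ observations are used. ∎

The next lemma combines estimators with leading constant one under a variance condition. Its update is modeled on the influence function of Catoni (2012).

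**Lemma 3:** *Let $g_1,g_2,\ldots$ and $f$ be bounded by $b$. Suppose $E(Y\mid X)=f(X)$ and $\operatorname{Var}(Y\mid X)\le b^2$. Let $w_j>0$ sum to one. From $k$ observations, one can construct $\tilde f$, using only $b$, the $g_j$ and the $w_j$, such that*
$$E\|\tilde f-f\|^2\le\inf_j\Big\{\|g_j-f\|^2+\frac{60b^2}k\log\frac1{w_j}\Big\}.$$

**Proof:** Rescale so that $b=1$, and put $\lambda=1/60$. Start from the weights $w_j$. Let $\bar g$ be the current weighted mean. At the next observation $(X,Y)$, put
$$D_j=g_j(X)-\bar g(X),\qquad v_j=2\lambda D_j(Y-\bar g(X)).$$
Multiply the $j$th weight by $F_j=1+v_j+v_j^2-20\lambda^2D_j^2>0$, and renormalize.

We have $\langle D\rangle=0$ and $E\{(Y-\bar g(X))^2\mid X\}\le5$. So, given the past, $E\langle F\rangle\le1$, and hence $E\log\langle F\rangle\le0$.

Since $(1+v+v^2)(1-v+v^2)\ge1$, we have $\log(1+v+v^2)\ge v-v^2$. Also $1+v+v^2\ge3/4$ and $20\lambda^2D_j^2\le1/45$. Therefore $\log F_j\ge v_j-v_j^2-40\lambda^2D_j^2$. Given the past, it follows that
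$$E\log F_j\ge\lambda E\{2D_j(f-\bar g)(X)-D_j^2\}=\lambda\big(\|\bar g-f\|^2-\|g_j-f\|^2\big).$$
The final $j$th weight is at most one, so the expectations of the right side sum to at most $\log(1/w_j)$. Take $\tilde f$ to be the average of the $k$ successive functions $\bar g$. ∎

**Proof of Theorem 2:** Fix a countable subset of $C_c^\infty$ that is dense in the $C^1$ norm and closed under taking odd parts. Let $\Phi$ consist of the finite sums of its members multiplied by rational polynomials in $z$.

A *specification* consists of indices $j,l$, rationals $\gamma\in(0,1)$, $\gamma'\le\gamma/3$, $\theta$, $\underline J$, $\overline J$, a rational polynomial $J$, and some $\phi\in\Phi$. We require that $\underline J\le J\le\overline J$ and that (2) hold for $G_j$ and $\gamma'$. There are countably many specifications. Give them fixed positive weights summing to one.

For each specification and each $K\ge1$, consider the polynomials of degree below $K$ in each coordinate that are bounded by $\|\phi\|_\infty+1$. They have a $1/n$-net $\mathcal C_K$ in the supremum norm with $|\mathcal C_K|\le(Cn)^{K^d}$. Give half the weight of the specification to the offset $c=0$. Spread a fraction $2^{-K-1}$ of it evenly over the offsets $c\in\mathcal C_K$.

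Reserve $\lceil n/b_n\rceil$ observations, where $b_n=L_n^{1/3}$. From the others, construct one estimator for each specification and offset, as in the proof of Corollary 1. Use $\delta_j$ and $G_j$, the preliminary procedure $\delta_l$, and the score $\psi=\phi-c$. If there are too few observations, use zero instead. For a fixed specification, this happens for only finitely many $n$. Truncate the estimators to $[-A,A]$, and combine them on the reserved observations by Lemma 3 with $b=\max(A,b_n)$. This defines $\delta^*$.

Now fix $H,j,l,\gamma$ as in the theorem. Apply Lemma 2 with $b=I(G_{j,z})$ and a small rational $\gamma'$. Approximate the resulting $J$ uniformly by a rational polynomial. Approximate $\ell\phi$ and its $y$-derivative uniformly by a member of $\Phi$, again called $\phi$, which is odd in the symmetric case.

The requirements in Lemma 2 hold strictly, so we obtain a specification satisfying (3). Condition (3) does not involve the offset. The bound $B$, and hence the constants of Theorem 1, can be taken the same for all offsets.

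If $H$ is symmetric, the offset $c=0$ gives $\mu=0$, and its weight does not depend on $n$.

If $H$ is $\alpha$-smooth and $d\ge1$, then $z\mapsto E_z\phi(z,\varepsilon)$ belongs to $C^\alpha$. By Jackson's theorem, it is within $CK^{-\alpha}$ of a polynomial of degree below $K$ in each coordinate. For large $K$, some offset therefore has a weight $w$ and a bias $\mu$ with
$$\|\mu\|^2\le C(K^{-2\alpha}+n^{-2}),\qquad \log(1/w)\le CK^d\log n .$$
Take $K$ of order $(n/\log n)^{1/(2\alpha+d)}$. If $d=0$, take $K=1$, which gives $\|\mu\|\le1/n$.

In each case, $\|\mu\|^2+n^{-1}\log(1/w)\le C\kappa_n$. For large $n$, $b_n^2$ exceeds the error variances. Theorem 1 and Lemma 3 now give the stated bound. ∎

The preliminary estimator below is a minimum distance estimator in the manner of Yatracos (1985).

**Lemma 4:** *Let $\mathcal N\subset\mathcal B$ be finite, and let $\eta,v>0$. There is an estimator $\tilde f$ from $k$ observations such that, for all $P$, all $f\in\mathcal B$ and all centered errors with variances at most $v$,*
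$$\Pr\{|\tilde f(X)-f(X)|>8\eta\}\le C\Big\{\min_{g\in\mathcal N}P(|f-g|>\eta)+\frac{\log|\mathcal N|}k\Big\}.$$
*Here $C$ depends only on $A$, $\eta$ and $v$.*

**Proof:** Let $Y^*$ be $Y$ truncated at $\pm(A+v/\eta)$. Then $|E(Y^*\mid X)-f(X)|\le\eta$. Write $P_k$ for the empirical average. For $g,g'\in\mathcal N$, put
$$q_{gg'}=\operatorname{sign}(g'-g)\,1\{|g'-g|>7\eta\},\qquad S(g,g')=P_k\{q_{gg'}(Y^*-g)-3\eta|q_{gg'}|\}.$$
Let $\tilde f$ minimize $S(g)=\max_{g'}S(g,g')$.

Let $g^*$ attain the minimum in the lemma, call this minimum $p$, and put $F_g=\{|g-g^*|>7\eta\}$. Then
$$\eta P_k(F_{\tilde f})\le S(\tilde f,g^*)+S(g^*,\tilde f)\le2S(g^*).$$

With $q=q_{g^*g'}$, a summand $\xi$ of $S(g^*,g')$ satisfies $|\xi|\le C|q|$ and $E\xi\le-\eta E|q|+2Ap$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\lambda\xi}\le e^{2A\lambda p}$ for a small constant $\lambda>0$. Thus
$$ES(g^*)\le2Ap+\frac{\log|\mathcal N|}{\lambda k}.$$

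For each fixed set $F$, we have $E\exp\{k(P(F)/2-P_k(F))\}\le1$. Hence
$$EP(F_{\tilde f})\le2EP_k(F_{\tilde f})+\frac{2\log|\mathcal N|}k .$$
The probability in the lemma is at most $EP(F_{\tilde f})+p$. ∎

When the design is known, sample size can be traded against noise level.

**Lemma 5:** *Let $G$ satisfy A2, and put $\tau^2=1/I(G_z)$. Let $s>0$, $s^2<q\le1$ and $\gamma>0$. For some $\eta$ and $C$, and all large $n$,*
$$r_{\lfloor qn\rfloor}(N_{s\tau})\le(1+\gamma)r_n(G)+Cu_n(\eta).$$

**Proof:** Choose $q'\in(s^2,q)$. Lemma 2(i), applied to $N_{s\tau}$ with $b=I(G_z)/q'$, gives an odd $\phi$ that vanishes for $|y|\ge L$, say. Let $H'$ be the mixture of $N_{s\tau}$, with weight $q'$, and the uniform distribution on $[L+4A,L+4A+1]$.

Under $H'$, we have $E_z\phi=0$ and $2E_z\phi'-E_z\phi^2>I(G_z)$. By Lemma 2(ii), Theorem 1 applies with a score $\psi=\ell\phi$ and $\mu=0$. Use it with $\zeta=n^{-2}$, with a procedure within $1/n$ of minimax under $G$, and with $\gamma'\le\gamma$ so small that $q'(1+\gamma')+\gamma'<q$. Obtain $f_0$ by Lemma 4 from $\lceil\gamma'n\rceil$ observations with errors $N_{s\tau}$.

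A response from the uniform component contributes the same factor to every weight in Step 3. Only its design point matters, and this can be simulated from $P$. So the estimator can be simulated from observations with errors $N_{s\tau}$.

By Hoeffding's inequality, $\lfloor qn\rfloor$ such observations suffice, except with probability at most $e^{-cn}$. On that event, report zero. Since $u_n(\eta)\ge(\log2)/n$, all remainders are at most $Cu_n(\eta)$ for a suitable $\eta$. ∎

**Proof of Theorem 3:** Adding independent noise shows that $r_n(N_\tau)$ is nondecreasing in the function $\tau$. For $0<s\le1$, replace $Y$ by $f_*(X)+s(Y-f_*(X))$. The new regression function stays in $\mathcal F$, so
$$r_n(N_\tau)\le s^{-2}r_n(N_{s\tau}). \tag{16}$$

Fix $s<1$ and a positive rational $\gamma<1-s^2$. Lemma 5 with $G=H$ and $q=1$, together with (16) and (5), gives
$$s^2r_n(N_\tau)\le(1+\gamma)r_n(H)+o(r_n(N_\tau)).$$
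Letting $s\to1$, we obtain $\liminf r_n(H)/r_n(N_\tau)\ge1$.

Let $\delta^*$ be the procedure of Theorem 2 for the following list.

- For each class and each positive rational polynomial $\tau'$, include a procedure within $1/n$ of minimax under $N_{\tau'}$, paired with $N_{\tau'}$.
- For each class, each rational $\eta>0$ and each integer $v\ge1$, include the procedure of Lemma 4 with nets attaining $u_n(\eta)$ within a factor 2. Pair it with any regular family.

Choose $\tau'$ with $\tau<\tau'<\tau/s$. We have $u_{\lfloor\gamma n/3\rfloor}(\eta)\le Cu_n(\eta)$. Under the assumptions of (ii), Theorem 2 and (16) therefore give
$$\sup_{f\in\mathcal F}R_H(f,P;n;\delta^*)\le(1+\gamma)s^{-4}r_{\lfloor(1-\gamma)n\rfloor}(N_{s\tau})+o(r_n(N_\tau)).$$
By Lemma 5 with $G=N_\tau$ and $q=1-\gamma$, the right side is at most
$$\{(1+\gamma)^2s^{-4}+o(1)\}\,r_n(N_\tau).$$

Using Corollary 1 in place of Theorem 2 gives the same upper bound for $r_n(H)$, without the additional assumptions of (ii). Letting $s\to1$ proves both parts. ∎

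**Proof of Theorem 4:** We use the random series method for individual lower bounds, as in Antos, Györfi and Kohler (2000). Put $\varrho=2\beta/(2\beta+d)$.

Take sufficiently smooth, compactly supported orthonormal wavelets. At each level $j\ge j_0$, select of order $2^{jd}$ of them, denoted $w_{jk}$, with disjoint supports inside the cube. For independent random signs $\omega_{jk}$, let
$$f_\omega=c_0\sum_{j,k}2^{-j(\beta+d/2)}\omega_{jk}w_{jk}.$$
For non-integer $\beta$, such series have $C^\beta$ norm at most $Cc_0$ (Meyer (1992)). Choose $c_0$ so that always $f_\omega\in\mathcal F$ and $|f_\omega|\le1/2$.

Let $Y=S+\sigma Z$, where $S=\pm1$ has conditional mean $f_\omega(X)$ and $Z$ is an independent standard normal variable. Let $H_x^\omega$ be the conditional distribution of $Y-f_\omega(x)$ given $X=x$.

This family satisfies A1. It is $\beta$-smooth, because $E_x\varphi(\varepsilon)$ is a smooth function of $f_\omega(x)$. For fixed $\sigma$, its log densities have uniformly bounded second and third derivatives, and its information is continuous in $x$. Taylor's formula then gives A2.

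In (1), use multiples of $\varphi((y+f_\omega(x)-1)/\sigma)$, where $E\varphi'(Z)>0$. This gives $I(H_x^\omega)\ge c/\sigma^2$ for all small $\sigma$. Now apply Theorem 3(i), and then Lemma 5 with $G=N_1$, $s^2=\sigma^2/c$ and $q=2s^2$. Since $r_n(N_1)=O(n^{-\varrho})$, we get
$$\limsup_n n^\varrho r_n(H^\omega)\le C\sigma^{2\varrho}, \tag{17}$$
where $C$ does not depend on $\sigma$ or $\omega$.

Changing one sign at level $j$ changes the distribution of the sample by a divergence of at most $Cn2^{-j(2\beta+d)}$. This bound does not depend on $\sigma$, because $Y$ is obtained from $S$ by adding noise. Choose $2^j$ of order $n^{1/(2\beta+d)}$ so that the divergence is at most $1/2$. By Pinsker's inequality, any guess of $\omega_{jk}$ is then wrong with probability at least $1/4$.

Let $\hat f_n$ be the estimator given by $\delta$. Let $q_n(\omega)$ be the expected fraction of level-$j$ signs that differ from the signs of $\int\hat f_nw_{jk}$. Then $0\le q_n\le1$ and $Eq_n\ge1/4$. By Bessel's inequality,
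$$R_{H^\omega}(f_\omega,P;n;\delta)\ge c_1n^{-\varrho}q_n(\omega),$$
where $c_1>0$ does not depend on $\sigma$.

By the reverse Fatou lemma, some $\omega$ has $\limsup_nq_n(\omega)\ge1/4$. For $H=H^\omega$, (17) shows that the upper limit in the theorem is at least $c_1/(4C\sigma^{2\varrho})$. This exceeds $K$ when $\sigma$ is small. ∎
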